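# Exact convergence rate of parallel coordinate descent for linear least squares with non-smooth regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel coordinate descent (PCD) minimizes a regularized least squares objective along all coordinates at once, and then searches along the combined direction. Elad, Matalon and Zibulevsky analyzed it assuming a compact level set and a bounded Hessian, and gave a rate for a quadratic model. We remove both assumptions for closed convex separable penalties, and determine the worst-case linear rate. Let $m$ and $M$ be the extreme eigenvalues of the normalized Gram matrix. If $m>0$, every iteration multiplies the objective error by at most $\theta^2$, where

$$\theta=\max\Big\{\frac{M-m}{M+m},\;1-m,\;1-\frac1M\Big\}.$$

For all $0<m<1<M$ and any number of iterations, this is the exact worst case, already for the $l_1$ penalty. If $m=0$, the objective values still tend to the infimum, with error $o(1/k)$ whenever it is attained. For the $l_1$ penalty with linearly independent active atoms, the factor $\theta^2$ holds asymptotically, with $m$ and $M$ computed from those atoms alone. We extend the upper bound to line-search along a proximal gradient direction with a smooth, strongly convex data term. Two examples show that the results fail for general objective functions.

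*Keywords:* Least squares; Regularization; Basis pursuit; Coordinate descent; Exact line-search; Worst-case rate

## 1. Introduction

Our subject is the regularized least squares (RLS) objective

$$f(z)=\|Az-b\|^2+\sum_{j=1}^K\rho_j(z(j)),\tag{1.1}$$

where $A$ is an $N\times K$ dictionary with columns, or atoms, $a_j$. The choice $\rho_j(z)=w|z|$ with $w>0$ gives basis pursuit denoising (BPDN). The dictionary is often redundant, so $f$ need not be strongly convex.

The PCD algorithm was proposed by Elad [4] and analyzed by Elad, Matalon and Zibulevsky [5]. Their Theorem 2.1 asserts that limit points are stationary if (D0) the initial level set is compact and (D1) the Hessian is bounded on it. This excludes the $l_1$ penalty, which they replace by a smooth approximation. For a quadratic objective they obtain the Kantorovich factor $((M-m)/(M+m))^2$, and they leave the non-quadratic rate open.

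On the objective (1.1), PCD belongs to a class of line-search methods going back to Fukushima and Mine [6]. Stationarity of limit points with non-smooth convex penalties follows from the frameworks of Tseng and Yun [15] and Yang and Pesavento [16]. Linear convergence under an error bound is also proved in [15]. Global rates for damped or backtracked steps were given by Lee and Wright [8] and Park [10], without identifying the worst case of the exact search. For backtracked steps of size at most one, bounded level sets can be avoided by a Fejér monotonicity argument [2]. That argument does not cover unrestricted line or subspace searches.

The closest exact results are the following. De Klerk, Glineur and Taylor [3] proved the Kantorovich bound for steepest descent on smooth, strongly convex functions. Taylor, Hendrickx and Glineur [13] extended it to the proximal gradient method when the search is over the parameter inside the proximal map. That search follows a curve, whereas PCD applies the proximal map once, with a step that may be far too long, and then follows a straight line. Recently, Park [11] characterized the sharp contraction factor of *successive* subspace correction for quadratic-plus-convex objectives. He showed that for block Gauss–Seidel with a positive definite quadratic term, a block separable penalty cannot worsen the linear factor.

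We show that the parallel method with line-search has three regimes. The Kantorovich factor survives all convex separable penalties exactly when $m+M\ge2$ and $1/m+1/M\ge2$. Otherwise it must be replaced by $(1-m)^2$ or $(1-1/M)^2$. To our knowledge, this exact rate has not been determined before.

Section 2 contains the convergence theorem, its exactness, and the asymptotic rate for redundant dictionaries. Section 3 treats separable surrogate functionals with line-search. Section 4 examines general objective functions, and shows in particular that the theorem of [5] needs an additional hypothesis. The detailed proofs are in the appendices.

## 2. Parallel coordinate descent (PCD)

### 2.1. Formulation

In place of (D0) and (D1) we make one assumption.

**(C)** Each $\rho_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. For some real $\sigma_j>-\|a_j\|^2$, the function $\rho_j(z)-\sigma_jz^2$ is convex.

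If the atoms are non-zero, every closed proper convex penalty satisfies (C) with $\sigma_j=0$. This includes interval constraints. Positive $\sigma_j$ record strong convexity, and negative $\sigma_j$ admit mildly non-convex penalties. Put

$$\Sigma=\operatorname{diag}\{\sigma_j\},\qquad D=\operatorname{diag}\{\|a_j\|^2+\sigma_j\},\qquad Q=D^{-1/2}(A^TA+\Sigma)D^{-1/2}.\tag{2.1}$$

Let $m$ and $M$ be the smallest and largest eigenvalues of $Q$. Since $Q$ has unit diagonal, $m\le1\le M$. We write $\|z\|_D^2=z^TDz$.

With $e_j$ the $j$th unit vector, the PCD direction is

$$d_k(j)=\arg\min_\alpha f(z_k+\alpha e_j),\qquad j=1,\dots,K.\tag{2.2}$$

These minimizers exist and are unique by (C). PCD takes $z_{k+1}$ to minimize $f$ on the line $z_k+\mathbb Rd_k$. Our upper bounds use only the weaker requirement

$$f(z_{k+1})\le f(z_k+\mu d_k)\qquad\text{for all }\mu\in[0,1].\tag{2.3}$$

They therefore also cover a search over $[0,1]$, which always has a solution, and the subspace method PCD-SESOP of [5] with any memory. None of these algorithms needs to know $m$, $M$ or $\Sigma$.

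We call $z$ *stationary* if its direction (2.2) is zero. Under (C) this is the usual first-order condition, and it reads $\nabla f(z)=0$ for differentiable $f$. Throughout,

$$f^*=\inf f,\qquad \Delta_k=f(z_k)-f^*,\qquad \theta(m,M)=\max\Big\{\frac{M-m}{M+m},\,1-m,\,1-\frac1M\Big\}.\tag{2.4}$$

### 2.2. Convergence proof

**Theorem 2.1.** *Let $f$ be given by (1.1) and satisfy (C). Let $f(z_0)<\infty$, and let $\{z_k\}$ satisfy (2.2) and (2.3).*

*(a) We have $f(z_k)-f(z_{k+1})\ge\|d_k\|_D^2/M$. Every limit point $\bar z$ is stationary, and $f(z_k)\to f(\bar z)$.*

*(b) If $m\ge0$, then $f(z_k)\to f^*$, even when the infimum is not attained or equals $-\infty$. If the set $Z^*$ of minimizers is non-empty, then*

$$R=\sup\{\operatorname{dist}_D(z,Z^*):f(z)\le f(z_0)\}$$

*is finite, $\operatorname{dist}_D(z_k,Z^*)\to0$, and $\Delta_k=o(1/k)$. Moreover, with $L=\max\{M,2\}$,*

$$\Delta_k\le\frac{LR^2}{k+L}+\Big(\frac{L}{k+L}\Big)^2\Delta_0.\tag{2.5}$$

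*(c) If $m>0$, then for every $k$,*

$$\Delta_{k+1}\le\theta(m,M)^2\,\Delta_k.\tag{2.6}$$

**Proof.** We compare $f(z_k+td_k)$ with a convex combination of $f(z_k)$ and $f(u)$, for an arbitrary point $u$. The penalty can be eliminated from this comparison, and what remains is a quadratic form that involves only $Q$. Three choices of the step and the weight give the three estimates. To do without compactness in (b), we use separability to show that a non-minimizing sequence repeatedly has a substantially better point within a bounded distance. Appendix A gives the full argument. □

Part (a) is essentially known [15,16], and is included so that the theorem is self-contained. Part (b) applies to every dictionary with non-zero atoms and every closed convex separable penalty. It does not assert that $z_k$ converges when the minimizer is not unique.

The constants $\sigma_j$ need only be valid on the initial level set. Indeed, set $\rho_j=+\infty$ outside a closed interval containing the $j$th coordinates of that set. This changes neither the directions nor the validity of (2.3). For example, the smoothed penalty of [5], a positive multiple of

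$$\varphi_s(z)=|z|-s\ln(1+|z|/s),$$

has bounded level sets and is strongly convex on bounded intervals. Thus (2.6) gives a global linear rate for it even when $A$ is redundant.

### 2.3. Exactness of the rate

**Theorem 2.2.** *Let $0<m<1<M$ and $n\ge1$. Consider all BPDN problems, of any size, whose atoms have unit norm and whose matrix $A^TA$ has extreme eigenvalues $m$ and $M$. For PCD with exact line-search,*

$$\sup\frac{\Delta_n}{\Delta_0}=\theta(m,M)^{2n},\tag{2.7}$$

*where the supremum is over these problems and all non-optimal starting points. There is also a single RLS problem with such a dictionary and convex penalties, and a starting point, for which $\Delta_{k+1}/\Delta_k\to\theta(m,M)^2$.*

**Proof.** Each term in (2.4) has its own example. The first is the classical zigzag. In the second, two coordinates take turns reaching a kink of the penalty, which holds the step at one. In the third, a coordinate with linear cost asks for a long step, while the top eigenvector of $Q$ asks for a short one. See Appendix B. □

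The three regimes are as follows.

| Condition | Exact factor |
|---|---|
| $m+M<2$ | $(1-m)^2$ |
| $1/m+1/M<2$ | $(1-1/M)^2$ |
| neither | $((M-m)/(M+m))^2$ |

The last row includes all cases with $m\le1/2$ and $M\ge2$. In that row the zigzag example is available for each individual dictionary, so no convex separable penalty is worse than the zero penalty.

The supremum (2.7) is unchanged if $|z|$ is replaced by $\varphi_s(z)$ and $s>0$ is allowed to vary. To see this, note that $\varphi_s\to|\cdot|$ locally uniformly as $s\to0$. The finitely many one-dimensional problems in the first $n$ iterations are strongly convex, so their minimizers converge, as does $f^*$. Hence the rate is exact even among problems satisfying (D0) and (D1).

The bound (2.5) has the right order in $M$, $R$ and $k$. For $M\ge2$ and $4n+1>M$, take the zigzag example with zero penalty and $m=M/(4n+1)$. Then $\Delta_0=mR^2$, and

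$$\Delta_n=\Big(\frac{2n}{2n+1}\Big)^{2n}mR^2\ge\frac{MR^2}{\mathrm e\,(4n+1)}.$$

We do not claim that the constant in (2.5) is optimal.

### 2.4. Asymptotic convergence rate

A redundant dictionary with the $l_1$ penalty has $m=0$, but only some of its atoms affect the final rate. Given a minimizer $z^*$, let $E$ be the set of indices $j$ for which $0$ is not an interior point of the subdifferential of $\alpha\mapsto f(z^*+\alpha e_j)$ at $\alpha=0$. For BPDN these are the *active* atoms,

$$E=\{j:\ 2|a_j^T(b-Az^*)|=w\}.$$

**Theorem 2.3.** *In the setting of Theorem 2.1, assume that $m\ge0$ and that $z^*$ is a minimizer. Suppose that $E\neq\emptyset$ and that the principal submatrix $Q_{EE}$ is positive definite, with extreme eigenvalues $m_E$ and $M_E$. Then $z_k\to z^*$, and there is a constant $C$, depending on $f$ and $z_0$, such that for all $k$,*

$$\Delta_{k+1}\le\big(\theta(m_E,M_E)^2+C\sqrt{\Delta_k}\big)\Delta_k.\tag{2.8}$$

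**Proof.** The error and the direction are of order $\sqrt{\Delta_k}$ on $E$, and of order $\Delta_k$ outside $E$. The quadratic form in the proof of Theorem 2.1 therefore reduces to its restriction to $E$, up to a term of order $\Delta_k^{3/2}$. The details conclude Appendix A. □

For BPDN, the hypothesis on $Q_{EE}$ says that the active atoms are linearly independent. This holds with probability one if the entries of $A$ have a joint density [14]. No smoothing or strict complementarity is needed. The examples for the last assertion of Theorem 2.2 have $(m_E,M_E)=(m,M)$, so the factor in (2.8) cannot be lowered in any of the three regimes.

## 3. Separable surrogate functionals with line-search (SSF-LS)

### 3.1. Formulation and convergence rate

The SSF-LS method of [5] also searches along a shrinkage direction, but computes it in a prescribed metric $\Lambda\succ0$. For $f=\psi+\rho$, that direction is

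$$d_k=\arg\min_d\ \nabla\psi(z_k)^Td+\|d\|_\Lambda^2+\rho(z_k+d).\tag{3.1}$$

Here the same factor holds for a non-quadratic data term and a non-separable penalty. The quadratic model need not majorize $\psi$.

**Theorem 3.1.** *Let $0<m\le M$. Let $\psi:\mathbb R^K\to\mathbb R$ be differentiable, with both $\psi-m\|\cdot\|_\Lambda^2$ and $M\|\cdot\|_\Lambda^2-\psi$ convex. Let $\rho$ be closed, proper and convex. If $f(z_0)<\infty$ and $\{z_k\}$ satisfies (3.1) and (2.3), then*

$$\Delta_{k+1}\le\theta(m,M)^2\Delta_k.$$

*For $m<1<M$ and exact line-search, the resulting bound is the exact worst case for any number of iterations.*

**Proof.** We combine the penalty estimate of Appendix A with three inequalities for the smooth term, weighted as in [3,13]. Appendix C contains the computation. Exactness follows from Theorem 2.2, because (3.1) with $\Lambda=I$ is the PCD direction for BPDN with unit-norm atoms. □

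### 3.2. Relation between PCD and SSF

Take convex penalties, $\Sigma=0$ and $0<m<1<M$. Plain SSF, without line-search and with the majorizing metric $\Lambda=MD$, has the exact factor $(1-m/M)^2$ [13, Theorem 2.1]. Each term in (2.4) is smaller than $1-m/M$, so PCD has a strictly better worst case.

By the same theorem, the best multiple of $D$ gives the Kantorovich factor, and choosing it requires knowledge of $m+M$. In the last row of the table, PCD has this guarantee with no spectral information.

## 4. General objective functions

### 4.1. A non-stationary fixed point

Some restriction on the coordinate sections of $f$, such as (C), is needed. Consider

$$f(z_1,z_2)=(z_1+z_2-1)^2+(z_1-1)^2\big(5z_1^2+3z_1-\tfrac12\big).$$

This is a coercive polynomial of the form (1.1), so (D0) and (D1) hold. Direct expansion gives

$$f(\alpha,0)=(\alpha-1)^2\big(5\alpha^2+3\alpha+\tfrac12\big),\qquad f(0,\alpha)=(\alpha-1)^2-\tfrac12,$$

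$$f(\mu,\mu)=f(0,0)+\mu^2\big(5\mu^2-7\mu+\tfrac52\big).$$

Both quadratic factors with leading coefficient $5$ have discriminant $-1$. At the origin the PCD direction is therefore $(1,1)$, and the unique optimal step is $\mu=0$. The algorithm never moves, although $\nabla f(0)=(2,-2)$.

Thus Theorem 2.1 of [5] does not hold as literally stated. Its proof uses that every coordinate minimizer lies on the downhill side. This is true for the convex penalties used in that paper.

### 4.2. Worst-case rate

For a quadratic objective, the rate of PCD is governed by the diagonally scaled Hessian. For general strongly convex functions, even uniform control of that matrix does not improve the dimension-free worst case over finitely many iterations.

**Theorem 4.1.** *Let $0<\alpha<\beta$ and $\vartheta=(\beta^2-\alpha^2)/(\beta^2+\alpha^2)$. If $f\in C^2(\mathbb R^K)$ has Hessian $\alpha I\preceq H(z)\preceq\beta I$ everywhere, then PCD with exact line-search satisfies $\Delta_{k+1}\le\vartheta^2\Delta_k$.*

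*For every $n\ge1$ and $\varepsilon\in(0,1)$, there are a dimension $K$, such a function $f\in C^\infty$, and a non-optimal starting point with $\Delta_n\ge(1-\varepsilon)\vartheta^{2n}\Delta_0$. In addition, all eigenvalues of $\operatorname{diag}\{H\}^{-1/2}H\operatorname{diag}\{H\}^{-1/2}$ lie in $[1-\varepsilon,1+\varepsilon]$ at every point.*

**Proof.** The upper bound is a consequence of [3]. For the lower bound, we alter a diagonal quadratic near each iterate so that the coordinate searches see the wrong curvatures. See Appendix D. □

## 5. Conclusion

For least squares with convex separable penalties, PCD reaches the infimum without smoothness or compactness assumptions. When the normalized Gram matrix is positive definite, its worst-case factor is exactly $\theta(m,M)^2$. For BPDN with independent active atoms, the same expression bounds the asymptotic rate. The optimal constant in (2.5) remains undetermined.

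## Appendix A. Proofs of Theorems 2.1 and 2.3

The directions (2.2) are invariant under rescaling of the coordinates. We therefore use $x=D^{1/2}z$, keep the names $f$, $d$ and $Z^*$, and write

$$f(x)=x^TQx+g(x),\qquad g(x)=\sum_jg_j(x(j)).$$

The functions $g_j$ absorb the affine terms and are closed, proper and convex. Since $Q$ has unit diagonal, the direction at $x$ is

$$d=\arg\min_v\ \|v\|^2+2v^TQx+g(x+v).$$

By non-expansiveness of the proximal map, it depends continuously on $x$. It is characterized by

$$s:=-2(d+Qx)\in\partial g(x+d).\tag{A.1}$$

In particular, $d=0$ if and only if $-2Qx\in\partial g(x)$.

**Lemma 1.** *Let $x,u\in\operatorname{dom}f$ and $0\le\gamma\le t\le1$, and put $y=x-u$. Then*

$$f(x+td)\le(1-\gamma)f(x)+\gamma f(u)-B(y,d),\tag{A.2}$$

*where*

$$B(y,d)=\gamma y^TQy+2\gamma y^Td+2t\|d\|^2-t^2d^TQd.$$

**Proof.** Convexity gives $g(x+td)\le(1-t)g(x)+tg(x+d)$. Since $s\in\partial g(x+d)$,

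$$g(x+d)\le g(x)+s^Td,\qquad g(x+d)\le g(u)+s^T(y+d).$$

Use these with the non-negative weights $t-\gamma$ and $\gamma$. This yields

$$g(x+td)\le(1-\gamma)g(x)+\gamma g(u)+s^T(td+\gamma y).\tag{A.3}$$

For $q(x)=x^TQx$ we have the identity

$$q(x+td)=(1-\gamma)q(x)+\gamma q(u)+2(Qx)^T(td+\gamma y)-\gamma y^TQy+t^2d^TQd.$$

Add it to (A.3), and substitute $s+2Qx=-2d$. □

**Lemma 2.** *Let $0<m\le M$, and set*

$$\theta=\theta(m,M),\qquad\gamma=1-\theta^2,\qquad t=\min\{1,(1+\theta)/M\}.$$

*Then*

$$0<\gamma\le t\le1,\qquad1-\theta\le tm\le tM\le1+\theta.\tag{A.4}$$

*If the spectrum of $Q$ lies in $[m,M]$, then $B(y,d)\ge0$ for all vectors $y$ and $d$.*

**Proof.** We have $0\le\theta<1$. From $\theta\ge1-1/M$ we get $\gamma\le(1+\theta)/M$, and hence $\gamma\le t$. The inequality $tm\ge1-\theta$ follows from $\theta\ge1-m$ if $t=1$, and from $\theta\ge(M-m)/(M+m)$ otherwise. The rest of (A.4) is immediate. Minimizing $B$ over $y$ gives

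$$B(y,d)\ge d^T\big(2tI-t^2Q-\gamma Q^{-1}\big)d=d^TQ^{-1}\big(\theta^2I-(I-tQ)^2\big)d\ge0.\qquad\square$$

**Proof of Theorem 2.1(a).** Lemma 1 with $\gamma=0$ and $t=1/M$, together with (2.3), gives the stated decrease. A limit point $\bar x$ belongs to $\operatorname{dom}f$ by lower semicontinuity. A closed convex function of one variable is continuous relative to its domain, so the same is true of $f$. Monotonicity now yields $f(x_k)\to f(\bar x)$. Hence $d_k\to0$, and by continuity the direction at $\bar x$ vanishes. □

**Proof of Theorem 2.1(c).** Since $f$ is closed and strongly convex, it has a minimizer. Take it as $u$ in Lemma 1, and apply Lemma 2 and (2.3). □

For part (b) we need a further lemma. It is a form of the good asymptotic behavior studied by Auslender and Crouzeix [1]. An *elementary vector* of a subspace $V$ is a non-zero vector of $V$ with minimal support. Up to scalar multiples, there are finitely many. By [12, Theorem 1], each non-zero $v\in V$ is a sum of at most $\dim V$ elementary vectors, whose non-zero entries have the same signs as the corresponding entries of $v$.

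**Lemma 3.** *Let $m\ge0$ and $\varepsilon>0$. Suppose that $u,x_k\in\operatorname{dom}f$ and $f(x_k)\ge f(u)+\varepsilon$ for all $k$. Then there is a constant $C$ such that, for infinitely many $k$, some $u_k$ satisfies*

$$\|u_k-x_k\|\le C,\qquad f(u_k)\le f(x_k)-\varepsilon/K.$$

**Proof.** Let $P$ be the $2K\times K$ matrix obtained by stacking $I$ and $Q^{1/2}$. Then

$$f(x)=\sum_{i=1}^{2K}F_i\big((Px)(i)\big)$$

with convex functions $F_i$. Apply the decomposition above to $P(u-x_k)$ in the range of $P$. This gives $u-x_k=\sum_lh^l$, with at most $K$ terms.

For each $i$, either all $(Ph^l)(i)$ vanish, or they are fractions of $(P(u-x_k))(i)$ that are non-negative and sum to one. Convexity of each $F_i$ therefore gives

$$\sum_l\big[f(x_k+h^l)-f(x_k)\big]\le f(u)-f(x_k)\le-\varepsilon.$$

One of the terms, call it $h_k$, satisfies $f(x_k+h_k)\le f(x_k)-\varepsilon/K$. If $\{h_k\}$ has a bounded subsequence, we are done.

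Otherwise, along a subsequence, $h_k=\tau_kh$ with $h$ fixed and $\tau_k\to+\infty$. By the sign condition, $(Px_k)(i)\to-\infty$ where $(Ph)(i)>0$, and $(Px_k)(i)\to+\infty$ where $(Ph)(i)<0$. Fix an index $k_0$ of the subsequence. For all large $k$ in the subsequence,

$$(Ph)(i)\,\big(Px_{k_0}-Px_k\big)(i)\ge0\qquad\text{for every }i.$$

Monotonicity of the increments of a convex function, applied to each $F_i$, now gives

$$f(x_k+h_{k_0})-f(x_k)\le f(x_{k_0}+h_{k_0})-f(x_{k_0})\le-\varepsilon/K.$$

Take $u_k=x_k+h_{k_0}$. □

**Proof of Theorem 2.1(b).** For $0<\gamma\le4/(2L+1)$, put $t=(4-\gamma)/(2L)$, so that $\gamma\le t\le1$. For $\lambda\in[0,M]$, the matrix

$$\begin{pmatrix}\gamma\lambda+\gamma^2/(2t)&\gamma\\ \gamma&2t-t^2\lambda\end{pmatrix}$$

has a positive first entry and determinant $\gamma\lambda t(2-t\lambda-\gamma/2)\ge0$. Diagonalizing $Q$, we obtain $B(y,d)\ge-\gamma^2\|y\|^2/(2t)$. Thus, for every $u\in\operatorname{dom}f$,

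$$f(x_{k+1})\le(1-\gamma)f(x_k)+\gamma f(u)+\frac{L\gamma^2}{4-\gamma}\|x_k-u\|^2.\tag{A.5}$$

Suppose that the non-increasing sequence $f(x_k)$ has a limit larger than $f^*$. Then Lemma 3 applies. Inserting $u_k$ in (A.5), with a sufficiently small fixed $\gamma$, shows that $f$ decreases by a fixed positive amount infinitely often. This contradicts the finiteness of the limit. Hence $f(x_k)\to f^*$.

Now let $x^*$ be a minimizer. Since $-2Qx^*\in\partial g(x^*)$,

$$f(x^*+y)-f^*=y^TQy+\sum_j\phi_j(y(j)),\tag{A.6}$$

where each function

$$\phi_j(\alpha)=g_j(x^*(j)+\alpha)-g_j(x^*(j))+2\alpha(Qx^*)(j)$$

is closed, convex and non-negative. Its zero set $I_j$ is a closed interval containing $0$. Consequently $Z^*-x^*$ is the polyhedron $\{y:Qy=0,\ y(j)\in I_j\ \forall j\}$.

Hoffman's bound [7] states that the distance to a non-empty polyhedron is at most a constant times the total violation of its defining constraints. Thus

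$$\operatorname{dist}(x^*+y,Z^*)\le C\Big(\|Qy\|+\sum_j\operatorname{dist}(y(j),I_j)\Big).$$

If $f(x^*+y)-f^*\le\delta$, then $\|Qy\|^2\le M\delta$ and $\phi_j(y(j))\le\delta$. At any prescribed positive distance from $I_j$, the function $\phi_j$ is positive, and beyond that distance it grows at least linearly. It follows that

$$\sup\{\operatorname{dist}(\alpha,I_j):\phi_j(\alpha)\le\delta\}$$

is finite and tends to zero with $\delta$. Therefore $R<\infty$ and $r_k:=\operatorname{dist}(x_k,Z^*)\to0$.

Finally, use (A.5) with $u$ the minimizer nearest to $x_k$, and with $\gamma=2/\ell$, where $\ell=k+L+1$. Multiplication by $\ell(\ell-1)$ gives

$$\ell(\ell-1)\Delta_{k+1}\le(\ell-1)(\ell-2)\Delta_k+Lr_k^2.$$

Summing, we get

$$(k+L)(k+L-1)\Delta_k\le L(L-1)\Delta_0+L\sum_{i<k}r_i^2.$$

The bound $r_i\le R$ yields (2.5), and $r_i\to0$ yields $\Delta_k=o(1/k)$. □

**Proof of Theorem 2.3.** Let $F$ be the complement of $E$. Write $y_E$ and $y_F$ for the corresponding parts of a vector, padded with zeros. By the definition of $E$, there is $c>0$ with $\phi_j(\alpha)\ge c|\alpha|$ for all $j\in F$ and all $\alpha$. If $f(x^*+y)-f^*\le\delta\le\Delta_0$, then (A.6) gives

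$$\|y_F\|\le\delta/c,\qquad\sqrt{m_E}\,\|y_E\|\le\|Q^{1/2}y_E\|\le\sqrt\delta+\sqrt M\,\delta/c=O(\sqrt\delta).$$

Since $\Delta_k\to0$, it follows that $x_k\to x^*$.

Put $y=x_k-x^*$ and $d=d_k$. The estimates apply with $\delta=\Delta_k$ to $y$. They also apply to each $y+d(j)e_j$, because a coordinate minimization does not increase $f$. Hence

$$\|y_E\|+\|d_E\|=O(\sqrt{\Delta_k}),\qquad\|y_F\|+\|d_F\|=O(\Delta_k),$$

with constants independent of $k$.

Choose $t$ and $\gamma$ by Lemma 2 for the pair $(m_E,M_E)$. That lemma, applied to $Q_{EE}$, gives $B(y_E,d_E)\ge0$. Since $B$ is a fixed quadratic form, $B(y,d)\ge-C\Delta_k^{3/2}$. Lemma 1 with $u=x^*$ now proves (2.8). □

## Appendix B. Proof of Theorem 2.2

The upper bound is Theorem 2.1(c). We construct an example for each term in (2.4).

The $r\times r$ matrix with unit diagonal and all other entries equal to $(\lambda-1)/(r-1)$ has the eigenvalues $\lambda$ and $1-(\lambda-1)/(r-1)$. Let $Q_0$ be the direct sum of these matrices for $\lambda=m$ and $\lambda=M$. For large $r$, its extreme eigenvalues are $m$ and $M$. Let $v_m$ and $v_M$ be corresponding unit eigenvectors.

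Each example has the form

$$G(y)=y^TQy+\sum_j\phi_j(y(j)),$$

where $Q\succ0$ has unit diagonal, and each $\phi_j(\alpha)$ is one of $0$, $w|\alpha|$ and $w(|\alpha|-\alpha)$. The coordinates belonging to $Q_0$ always have $\phi_j=0$.

Such an example is realized by BPDN as follows. In the three respective cases, choose

$$(z^*(j),s(j))=(Z,w),\quad(0,0),\quad(0,w),$$

with $Z>0$. Let $A=Q^{1/2}$, and choose $b$ so that $2A^T(b-Az^*)=s$. Then $f(z^*+y)-f(z^*)\ge G(y)$, with equality whenever $y(j)\ge-Z$ for all coordinates of the first kind. For large $Z$, equality holds throughout the bounded initial level set of $G$. The two PCD runs then coincide.

*The term $(M-m)/(M+m)$.* Take $Q=Q_0$ and $y_0=v_m/m+v_M/M$. The direction is $-Qy_0$, the optimal step is $2/(m+M)$, and by induction

$$y_k=\Big(\frac{M-m}{M+m}\Big)^k\Big(\frac{v_m}{m}+(-1)^k\frac{v_M}{M}\Big).$$

The Kantorovich factor is attained at every iteration. This is the classical example; see [3, Example 1.3].

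*The term $1-m$.* Fix $0<c<\min\{1-m,M-1\}$. Take

$$Q=Q_0\oplus\begin{pmatrix}1&-c\\-c&1\end{pmatrix},$$

with $\phi_j(\alpha)=w(|\alpha|-\alpha)$ on the last two coordinates. At $y=(\xi v_m,u,0)$ with $u>0$, coordinate minimization gives $y+d=((1-m)\xi v_m,0,cu)$. For $0\le\mu\le1$,

$$G(y+\mu d)=m\xi^2(1-\mu m)^2+u^2\big[(1-\mu)^2-2c^2\mu(1-\mu)+c^2\mu^2\big].$$

The left derivative at $\mu=1$ is $-2m^2(1-m)\xi^2+4c^2u^2$. The right derivative exceeds it by $2wu$. If these have opposite signs, the optimal step is one, and the last two coordinates exchange roles.

Start with $\xi_0=1$ and $2c^2u_0^2<m^2(1-m)$, and choose $w\ge1/(c^nu_0)$. By induction, the sign conditions hold for the first $n$ steps, with $\xi_k=(1-m)^k$ and $u_k=c^ku_0$. Hence

$$\Delta_k=m(1-m)^{2k}+c^{2k}u_0^2,\qquad0\le k\le n.\tag{B.1}$$

Letting $u_0\to0$ gives $\Delta_n/\Delta_0\to(1-m)^{2n}$.

If the last two penalties are replaced by non-negativity constraints, then $\mu>1$ is always infeasible. In that case (B.1) holds for every $k$, and $\Delta_{k+1}/\Delta_k\to(1-m)^2$.

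*The term $1-1/M$.* Put $\tau=1-1/M$. Take $Q=Q_0\oplus(1)$, with $\phi_j(\alpha)=|\alpha|$ on the last coordinate. At $y=(\xi v_M,u)$ with $\xi\ne0$ and $u>0$, the direction is $(-M\xi v_M,-u)$. For $\mu\le1$,

$$G(y+\mu d)=M\xi^2(1-\mu M)^2+(1-\mu)u+(1-\mu)^2u^2.$$

Set $p=u/(2M^2\xi^2)$. The derivative vanishes at

$$\mu=\frac{1+p+2pu}{M+2pu}.$$

When this number lies in $(0,1)$, it is the exact step by convexity. The iteration then acts by

$$(p,u)\longmapsto\Big(\frac{(1-\mu)p}{(\mu M-1)^2},\ (1-\mu)u\Big).\tag{B.2}$$

This map is smooth near $(\tau,0)$, which is a fixed point with $\mu=1-\tau^2\in(0,1)$. On the line $u=0$ it reduces to $p\mapsto(M-1-p)/(Mp)$. Its Jacobian at the fixed point is triangular, with eigenvalues $-1/\tau$ in the $p$ direction and $\tau^2$. The fixed point is therefore a hyperbolic saddle, whose stable eigenvector has a non-zero $u$ component.

By the stable manifold theorem, every neighborhood of $(\tau,0)$ contains an orbit with $u_0>0$ that converges to $(\tau,0)$. Along such an orbit,

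$$\Delta_k=u_k\Big(1+u_k+\frac1{2Mp_k}\Big),\qquad u_{k+1}=(1-\mu_k)u_k.$$

Thus $\Delta_{k+1}/\Delta_k\to\tau^2$. By shrinking the neighborhood, all these ratios can be made arbitrarily close to $\tau^2$.

Choosing the example for the largest term proves both assertions. □

## Appendix C. Proof of Theorem 3.1

If $\theta=0$, then $m=M=1$, the model (3.1) is exact, and $z_k+d_k$ is the minimizer. Assume $\theta>0$. After a change of variables, $\Lambda=I$ and the minimizer is $0$.

Take $t$ and $\gamma$ from Lemma 2, and put $\nu=(1-\theta)/t$. By (A.4), $\nu\le m$ and $M-\nu\le2\theta/t$. Moving the linear part of $\psi$ at $0$ into the penalty, we can write

$$\tfrac12\big(f(x)-f^*\big)=\tfrac\nu2\|x\|^2+h(x)+g(x).$$

Here $g$ is convex with $g(0)=0$. The function $h$ is convex with a $(2\theta/t)$-Lipschitz gradient, and $h(0)=0$, $\nabla h(0)=0$.

Let $x$ be the current point and $d$ its direction. Put

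$$x'=x+td,\qquad p=\nabla h(x),\qquad p'=\nabla h(x'),\qquad v=td+(1-\theta)x.$$

Optimality in (3.1) gives $-(d+\nu x+p)\in\partial g(x+d)$. The derivation of (A.3) did not use separability, so with $u=0$ it yields

$$g(x')-\theta^2g(x)+p^T(td+\gamma x)\le-(d+\nu x)^T(td+\gamma x).\tag{C.1}$$

By [9, Theorem 2.1.5], all points $a$ and $c$ satisfy

$$h(a)\ge h(c)+\nabla h(c)^T(a-c)+\frac t{4\theta}\|\nabla h(a)-\nabla h(c)\|^2.$$

Apply this to the pairs $(x,x')$, $(0,x)$ and $(0,x')$, with weights $\theta$, $\theta(1-\theta)$ and $1-\theta$. Since $\theta(1-\theta)x=td+\gamma x-v$, the sum is

$$h(x')-\theta^2h(x)-p^T(td+\gamma x)\le(p'-p)^Tv-\frac t{4\theta}S,$$

where

$$S=\theta\|p'-p\|^2+(1-\theta)\big(\theta\|p\|^2+\|p'\|^2\big).$$

The Cauchy–Schwarz inequality gives $\theta\|p\|^2+\|p'\|^2\ge\frac\theta{1+\theta}\|p'-p\|^2$, and so $S\ge\frac{2\theta}{1+\theta}\|p'-p\|^2$. Maximizing over $p'-p$, we obtain

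$$h(x')-\theta^2h(x)-p^T(td+\gamma x)\le\frac{1+\theta}{2t}\|v\|^2.\tag{C.2}$$

Finally, expanding with $\nu t=1-\theta$ and $\gamma=1-\theta^2$ gives

$$\frac\nu2\big(\|x'\|^2-\theta^2\|x\|^2\big)=(d+\nu x)^T(td+\gamma x)-\frac{1+\theta}{2t}\|v\|^2.\tag{C.3}$$

The sum of (C.1)–(C.3) states that $f(x')-f^*\le\theta^2(f(x)-f^*)$. Condition (2.3) completes the proof. □

## Appendix D. Proof of Theorem 4.1

*Upper bound.* We use [3, Theorem 5.1]. It states that, for an $\alpha$-strongly convex function with a $\beta$-Lipschitz gradient, exact line-search along a direction $d$ with $\|d+\nabla f\|\le\delta\|\nabla f\|$, $\delta<1$, contracts the objective error by

$$\Big(\frac{1-\kappa_\delta}{1+\kappa_\delta}\Big)^2,\qquad\kappa_\delta=\frac\alpha\beta\cdot\frac{1-\delta}{1+\delta}.$$

By the mean value theorem, $d_k(j)=-\partial_jf(z_k)/h_j$ for some $h_j\in[\alpha,\beta]$. Hence $2\alpha\beta d_k/(\alpha+\beta)$ meets the condition with $\delta=(\beta-\alpha)/(\beta+\alpha)$. This gives $\kappa_\delta=\alpha^2/\beta^2$, as required.

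*Lower bound.* Choose $\alpha<\alpha'<\beta'<\beta$ so that $\kappa=\beta'/\alpha'$ and $\tau=(\kappa^2-1)/(\kappa^2+1)$ satisfy $\tau^{2n}\ge(1-\varepsilon)\vartheta^{2n}$. In dimension $K=2r$, set

$$H_0=\alpha'I_r\oplus\beta'I_r,\qquad H_1=\beta'I_r\oplus\alpha'I_r,\qquad q(z)=\tfrac12z^TH_0z.$$

Let $v_1$ and $v_2$ be the unit vectors with constant positive entries on the first and second block, respectively, and zeros elsewhere. Define

$$z_k=\tau^k\Big(\frac{\kappa}{\sqrt{\beta'}}\,v_1+\frac{(-1)^k}{\kappa\sqrt{\alpha'}}\,v_2\Big).$$

In the variables $H_1^{1/2}z$, this is the zigzag of Appendix B for the eigenvalues $1/\kappa$ and $\kappa$. Thus $z_{k+1}$ minimizes $q$ on the line through $z_k$ with direction $-H_1^{-1}\nabla q(z_k)$, and $q(z_k)=\tau^{2k}q(z_0)$.

Choose $\varrho>0$, independent of $r$, so that the closed balls of radius $\varrho$ about $0,z_0,\dots,z_n$ are disjoint. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\eta\le1$, define a logarithmic cutoff $\zeta$, with $\zeta(0)=1$, and the objective $f$ by

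$$\zeta(y)=\chi\big(\eta\ln(\|y\|/\varrho)\big),\qquad\omega(y)=\tfrac12\zeta(y)\,y^T(H_1-H_0)y,$$

$$f(z)=q(z)+\sum_{k=0}^n\omega(z-z_k).$$

We have $\|\nabla\zeta(y)\|\le C\eta/\|y\|$ and $\|\nabla^2\zeta(y)\|\le C\eta/\|y\|^2$, with $C$ independent of $r$. At every point, the Hessian of $f$ therefore differs from a convex combination of $H_0$ and $H_1$ by $O(\eta)$ in operator norm, uniformly in $r$. Such a combination is diagonal, with entries in $[\alpha',\beta']$. For small $\eta$, both Hessian conditions of the theorem follow. Fix such an $\eta$.

At each of the points $0,z_0,\dots,z_n$, the functions $f$ and $q$ have the same value and gradient. In particular, $f^*=0$. On the ball of radius $\varrho\exp(-1/\eta)$ about $z_k$, the Hessian of $f$ equals $H_1$.

The entries of $H_1^{-1}\nabla q(z_k)$ are $O(r^{-1/2})$. For large $r$, every coordinate minimizer therefore lies inside that ball, and the PCD direction is $d_k=-H_1^{-1}\nabla q(z_k)$. For $k<n$,

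$$\nabla f(z_{k+1})^Td_k=\nabla q(z_{k+1})^Td_k=0,$$

so $z_{k+1}$ is the exact line minimizer of $f$. Hence $\Delta_n=\tau^{2n}\Delta_0$. □
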